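\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Pp}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\Ss}{\mathcal S}
\newcommand{\bz}{\mathbf z}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On the differential transcendence of the Parisi solution\\ near the Almeida-Thouless line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Sherrington-Kirkpatrick model in a field. Each Parisi-Toulouse hypothesis asserts that a quantity of the spin glass phase obeys a simple partial differential equation. We prove that, on any part of this phase bordering on an arc of the Almeida-Thouless line, the free energy satisfies no algebraic partial differential equation of any order. The same holds for the smallest and largest overlaps, the two breakpoints, and the function $q(x,T,H)$. Hence the free energy there is not given by any finite formula built from arbitrary smooth functions of one variable and Gaussian averages. Such formulas can be accurate to any prescribed order in the distance from the line, near a generic point of it. If they are smooth across the line, they cannot be accurate to all orders along an arc. The proof uses Lopatto's recent description of the Parisi measure.
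\end{abstract}

A mean-field theory normally ends with an equation of state: finitely many equations between finitely many order parameters. This is so for the ferromagnet, and for the replica symmetric (RS) phase of the Sherrington-Kirkpatrick (SK) model. Below the Almeida-Thouless (AT) line \cite{AT} the free energy is given instead by Parisi's variational problem over functions \cite{Parisi,Guerra,Tal}. This alone does not exclude a finite description, since spherical models with full replica symmetry breaking can be solved in closed form \cite{Nie}.

For the SK model a finite description was proposed by Parisi and Toulouse (PaT) \cite{PAT} and extended in \cite{VTG}, where it was also seen not to be exact as a whole. It obtains every quantity by projection from the AT line. Crisanti, Rizzo and Temesv\'ari \cite{CRT} tested the hypotheses one by one with long series around the critical point. All of them fail, but several do so only at order $H^{10/3}$. Pei \cite{Pei} has since proved the $H^{10/3}$ term of the free energy for every $0<T<1$, and Lopatto has proved that the AT line is the phase boundary and that the overlaps fill an interval below it \cite{LopAT,Lop}. These results leave open whether some corrected hypothesis, with other curves of projection, more terms or higher derivatives, is exact. For lattice ferromagnets, questions of this kind go back at least to \cite{GE}, and differential transcendence results have appeared recently \cite{LT,LLQS}. We know of no such result for a spin glass.

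In this work we show that no correction of this kind exists. We start from two observations at the end of \cite{CRT}: the expansion around the AT line has coefficients built from Gaussian moments of $\tanh$, and the breakpoint on the line tends to $1/2$ as $T\to0$. We prove that all but finitely many of these moments are algebraically independent along the line. A supposed differential equation can therefore be differentiated with respect to a very high moment. This turns it into a linear equation for an explicit series, and we show that there is no such linear equation because the breakpoint is not an integer.

Let $\G$ be the open region of the $(T,H)$ plane with $T,H>0$ below the AT line. Let $F$ be the free energy and $q(x,T,H)$ the Parisi function. It equals $q_0$ for $x\le x_0$ and $q_{EA}$ for $x\ge x_1$, and increases in between. The PaT hypotheses can be written as
\begin{equation}
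\partial_T\partial_HF=0,\qquad \partial_Tq_0=\partial_Hq_{EA}=\partial_Hx_1=0,\qquad
\partial_Hq=(x\partial_x+T\partial_T)q=0 .
\label{pat}
\end{equation}
We call a function \emph{differentially algebraic} on an open set if some nonzero real polynomial in the variables, the function and finitely many of its partial derivatives vanishes there identically.

\begin{theorem}
Let $V$ be an open set containing a point of the AT line with $T,H>0$.
\begin{itemize}
\item None of $F$, $q_0$, $q_{EA}$, $x_0$, $x_1$ is differentially algebraic on $V\cap\G$.
\item The function $q(x,T,H)$ is not differentially algebraic on the set $(T,H)\in V\cap\G$, $x_0<x<x_1$.
\end{itemize}
\end{theorem}

The magnetization and the entropy are included, since an equation for either is an equation for $F$. The obstruction is not a lack of smoothness: we shall see that these functions are $C^\infty$ up to the line near each of its points outside a discrete set. We call the remaining points \emph{regular}; they are specified below.

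We next define a wide class of corrected hypotheses. A \emph{projection scheme} on an open set $W$ is a system of $k$ polynomial equations
\begin{equation}
R_i(T,H,v_1,\dots,v_k,\psi_1,\dots,\psi_l)=0,\qquad i=1,\dots,k,
\label{scheme}
\end{equation}
with a smooth solution $v(T,H)$ on $W$ along which the Jacobian with respect to $v$ is nonzero. Each $\psi_n$ is either an arbitrary $C^\infty$ function of one of the $v_i$, or an arbitrary $C^\infty$ solution of the heat equation, such as a Gaussian average, evaluated at two of them. The \emph{value} of the scheme is $v_1$. Examples are $F_1(T)+F_2(H)$, the RS free energy, and any finite nesting of such expressions.

\begin{corollary}
Let $Q$ be one of $F$, $q_0$, $q_{EA}$, $x_0$, $x_1$, let $V$ be as above, and let $\mathrm{dist}$ be the distance from the AT line.
\begin{itemize}
\item $Q$ is not the value of a projection scheme on $V\cap\G$.
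\item If $\tilde Q$ is the value of a projection scheme on all of $V$, there are an arc of the line in $V$, an integer $n$ and $C>0$ such that $|Q-\tilde Q|\ge C\,\mathrm{dist}^n$ in $\G$ near that arc.
\item For every $n$, near every regular point, there is a scheme with $Q-\tilde Q=O(\mathrm{dist}^{n})$ in $\G$.
\end{itemize}
\end{corollary}

\medskip
We first recall the equations and the known results that we use. Put $\beta=1/T$, $h=\beta H$, $\ell(y)=\log\cosh y$ and $t=\tanh y$. Let $\E_{r,h}$ be the average over a Gaussian $y$ of mean $h$ and variance $r$. For $h>0$ the RS equation $\E_{r,h}t^2=T^2r$ has a unique solution $r>0$ \cite{TalBook}. At this solution the AT line is $\E_{r,h}t'^2=T^2$, and $\G$ is $\E_{r,h}t'^2>T^2$.

We measure overlaps by $r=\beta^2q$. For a probability measure $\mu$ on $[0,1]$ put $x(r)=\mu([0,T^2r])$ and solve
\[
\Phi_r=-\tfrac12(\Phi_{yy}+x\Phi_y^2),\qquad \Phi(\beta^2,y)=\ell(y).
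\]
The Parisi formula \cite{Guerra,Tal} reads
\begin{equation}
\Pp:=-F/T=\min_\mu\Big\{\log2+\Phi(0,h)-\frac{T^2}2\int_0^{\beta^2}r\,x(r)\,dr\Big\}.
\label{parisi}
\end{equation}
Let $m=\Phi_y$, and let $Y$ solve $dY=x\,m(r,Y)\,dr+dB_r$, $Y_0=h$, with $B$ a Brownian motion. We use the following facts.
\begin{itemize}
\item The minimizer is unique \cite{AC}, hence weakly continuous in $(T,h)$.
\item On the AT line it is the RS point mass \cite{LopAT}, and in $\G$ it is not a point mass \cite{Ton}. In $\G$ its support is an interval $[q_0,q_{EA}]\subset(0,1)$, with an atom at each end and a smooth positive density in between \cite[Theorem 1.1]{Lop}.
\item On the support $\E\,m(r,Y_r)^2=T^2r$. The first two $r$-derivatives of the left side are $\E m_y^2$ and $\E(m_{yy}^2-2xm_y^3)$. For any polynomial $p$ in $m,m_y,\dots$ one has $\partial_r\E p=\E p_0+x\,\E p_1$ with polynomials $p_0,p_1$ of the same kind, and $\E p$ is continuous in $(r,T,h,\mu)$. See \cite[Lemmas 2.1, 2.2, 3.1]{Lop}.
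\end{itemize}

Write $r_0=\beta^2q_0$, $r_1=\beta^2q_{EA}$, $\varepsilon=r_1-r_0$ and $X(\theta)=x(r_0+\theta\varepsilon)$, extended continuously to $0\le\theta\le1$. Thus $X(0)=x_0$ and $X(1)=x_1$. In the variable $\theta$,
\begin{equation}
\partial_\theta m=-\varepsilon\big(\tfrac12m_{yy}+Xmm_y\big),\qquad m(1,y)=t .
\label{burgers}
\end{equation}
Let $U_\theta f$ be the value at time $0$ of the solution of
\begin{equation}
\partial_{\theta'}v=-\varepsilon\big(\tfrac12v_{yy}+Xmv_y\big),\qquad v(\theta,\cdot)=f .
\label{transport}
\end{equation}
Averages along $Y$ are $\av p_\theta=\E_{r_0,h}[U_\theta\,p(\theta,\cdot)]$. In $\G$ we therefore have
\begin{equation}
\av{m^2}_0=T^2r_0,\qquad \av{m_y^2}_\theta=T^2,\qquad
\av{m_{yy}^2}_\theta=2X(\theta)\av{m_y^3}_\theta .
\label{eqs}
\end{equation}

\medskip
We now turn to the AT line. Let $\Delta(r,h)=\E_{r,h}(t^2-rt'^2)$. The integrand is even and strictly increasing in $|y|$, so $\Delta_h>0$ for $h>0$. Also $\Delta(r,0)<0$ by the Gaussian Poincar\'e inequality, and $\Delta(r,\infty)=1$. Hence $\Delta(\rho,h)=0$ has a unique positive solution $h_*(\rho)$, real analytic for $0<\rho<\infty$. With $\Lambda=\E_{\rho,h_*(\rho)}$ and $T_*^2=\Lambda(t'^2)$, the AT line is the curve $(T,h)=(T_*(\rho),h_*(\rho))$. Define
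\begin{equation}
a=\Lambda(t^2t')>0,\quad b=\Lambda(t''^2)>0,\quad x_*=\frac{b}{2\Lambda(t'^3)},\quad
c=\Lambda(t't''')=b\Big(1-\frac1{x_*}\Big).
\label{abc}
\end{equation}
The last equality follows from $t''=-2tt'$. On the line $\partial_r(\E_{r,h}t^2-T^2r)=-2a\neq0$. So the RS solution $r$ and $h$ are local coordinates, and $\G=\{h<h_*(r)\}$ is locally one side of the line.

To study the end $\rho\to\infty$, put $\eta=h_*/\sqrt\rho$, $\xi=h_*/\rho$ and $\nu=1/\rho$. Then
\begin{equation}
\Lambda f=\mathcal A\int f(y)\,e^{\xi y-\nu y^2/2}\,dy,\qquad
\mathcal A=(2\pi\rho)^{-1/2}e^{-\eta^2/2}.
\label{tilt}
\end{equation}
We have $\rho\Lambda(t'^2)=\Lambda(t^2)\to1$. For $f=t'^2$ and $\rho\ge1$ the integral in (\ref{tilt}) is bounded below, so $\eta\to\infty$. Splitting the average at $y=h_*/2$ gives $\Lambda(t'^2)\le e^{-\eta^2/8}+16e^{-2\eta\sqrt\rho}$. Therefore
\begin{equation}
\eta\to\infty,\qquad \eta^2=O(\log\rho).
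\label{eta}
\end{equation}
In particular $\xi,\nu\to0$, and $x_*\to\int t''^2/(2\int t'^3)=1/2$, as found in \cite{CRT}. We call $\rho$ \emph{regular} if $h_*'(\rho)\ne0$ and $x_*(\rho)$ is not an integer. By analyticity the other points form a discrete set.

The moments we use are $g_j(\rho)=\Lambda(\ell^{(j)})$, $j\ge0$. For $j\geq1$, $\ell^{(j)}$ is a polynomial in $t$ with the parity of $j$ and leading term $(-1)^{j-1}(j-1)!\,t^j$. Inside the field of meromorphic functions of $\rho\in(0,\infty)$ let
\[
K_n=\R(\rho,h_*,T_*,g_0,\dots,g_n),\qquad K=\bigcup_nK_n,\qquad
K^{\rm ev}=\R(\rho,T_*,g_0,g_2,g_4,\dots).
\]
The field $K$ is closed under $\partial_\rho$, because $h_*'=-\Delta_r/\Delta_h$ and $T_*'$ lie in $K_6$ and
\begin{equation}
\partial_\rho g_j=h_*'\,g_{j+1}+\tfrac12g_{j+2}.
\label{heat}
\end{equation}

\begin{lemma}\label{indep}
There is $j_0\ge6$ such that the $g_j$ with $j>j_0$ are algebraically independent over $K_{j_0}$.
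\end{lemma}

\begin{proof}
Consider the integrals, of Mordell type \cite{Mor},
\[
I_j(\xi,\nu)=\partial_\xi^j\int t'(y)\,e^{\xi y-\nu y^2/2}\,dy,
\]
which are smooth on $[-1,1]\times[0,1]$. By (\ref{tilt}), $g_{j+2}/\mathcal A$ equals $\rho^{-j}I_j$ plus a combination of $I_0,\dots,I_{j-1}$ with coefficients in $\R(\rho,h_*)$. So $K_n(\mathcal A)$ contains the restrictions of $I_0,\dots,I_{n-2}$ to the line. It suffices to show that these are algebraically independent over $\R$. Indeed, $K_n$ then has transcendence degree at least $n-2$, so only finitely many of the extensions $K_{n-1}\subset K_n$ are algebraic.

Suppose that a nonzero polynomial $R(I_0,\dots,I_n)$ vanishes on the line. We claim that its Taylor series at $\xi=\nu=0$ is zero. Otherwise let $k$ be the least value of $i+2i'$ among its monomials $\xi^i\nu^{i'}$. On the line $\xi=\eta\sqrt\nu$, so
\[
R=\nu^{k/2}p(\eta)+O\big((\eta\sqrt\nu)^{k+1}\big)
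\]
with a nonzero polynomial $p$. By (\ref{eta}) this is nonzero for large $\rho$, which proves the claim.

Since $I_0(\xi,0)=\pi\xi/\sin(\pi\xi/2)$, it follows that $R(\hat I_0,\dots,\hat I_n)=0$, where
\[
\hat I_j=\partial_\xi^j\,e^{-\nu\partial_\xi^2/2}\,\frac{\pi\xi}{\sin(\pi\xi/2)}
\]
is a formal series in $\nu$ with coefficients meromorphic in $\xi\in\C$. Replace $R$ by a nonzero polynomial of least degree with this last property.

Fix an integer $k\ne0$. At $\xi=2k$ the function $I_0(\xi,0)$ has a simple pole with residue $\gamma_k\ne0$. Expand all coefficients in Laurent series there and substitute $\xi=2k+\delta v$, $\nu=\delta^2$. On series whose coefficient of $\nu^i$ has a pole of order at most $2i+O(1)$, this is an injective ring homomorphism into $\C((1/v))((\delta))$. It sends $\hat I_0$ to $\gamma_k\delta^{-1}E(v)$ plus an element of $\C[v][[\delta]]$, where
\[
E(v)=\sum_{i\ge0}(-1)^i(2i-1)!!\,v^{-2i-1},\qquad E'=vE-1 .
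\]
So the images of all $\hat I_j$ lie in $\C[v,E]((\delta))$. Algebraic power series converge and $E$ diverges, so $E$ is transcendental over $\C(v)$. We may therefore differentiate the relation with respect to $E$. By the equation for $E'$, the coefficient of $E$ in $E^{(j)}$ is $e^{-v^2/2}\partial_v^je^{v^2/2}$. Undoing the substitution, we obtain
\[
\sum_{j=0}^n(\partial_jR)(\hat I)\;e^{-(\xi-2k)^2/2\nu}\,\partial_\xi^j\,e^{(\xi-2k)^2/2\nu}=0 .
\]
The factor multiplying $(\partial_jR)(\hat I)$ is a polynomial in $k$ of degree exactly $j$. The identity holds for infinitely many $k$, so every $(\partial_jR)(\hat I)$ vanishes. This contradicts the minimality of $R$.
\end{proof}

Differentiation with respect to $E$ is an elementary substitute for the Stokes automorphisms of differential Galois theory. By the lemma, for $j>j_0$ there are derivations $D_j=\partial/\partial g_j$ of $K$ that vanish on $K_{j_0}$. For odd $j$ they vanish on $K^{\rm ev}$. Checking on generators with (\ref{heat}) gives
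\begin{equation}
D_j\partial_\rho=\partial_\rho D_j+h_*'D_{j-1}+\tfrac12D_{j-2},\qquad j>j_0+2 .
\label{comm}
\end{equation}

\medskip
Next we expand the solution around the line. Near a regular point we use coordinates $(\rho,\tau,z)$ defined by
\begin{equation}
h=h_*(\rho),\qquad T=T_*(\rho)-\tau,\qquad r=\rho+z .
\label{coord}
\end{equation}
Put $\alpha=r_0-\rho$, $\varphi=\varepsilon X$ and $\omega=\alpha+\varepsilon-\int_0^1\varphi\,d\theta$. As a Taylor series,
\begin{equation}
\av p_\theta=\Lambda\big(e^{\alpha\partial_y^2/2}\,U_\theta p\big).
\label{formal}
\end{equation}
Iterating (\ref{burgers}) and (\ref{transport}) expands the argument of $\Lambda$ in powers of $(\alpha,\varepsilon,\varphi)$. Each term is a polynomial in $t$ with numerical coefficients, multiplied by a product of iterated $\theta$-integrals of these quantities. To first order $m(0,\cdot)=t+\frac12(\omega-\alpha)t''$, and we find
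\begin{equation}
\begin{aligned}
\av{m^2}_0&=T_*^2(\rho+\alpha)-2a\omega+\cdots,\\
\av{m_y^2}_0&=T_*^2+b\alpha+c\omega+\cdots,\\
\av{m_y^2}_1&=T_*^2+c(\alpha+\varepsilon)+b\omega+\cdots,
\end{aligned}
\label{lin}
\end{equation}
where the dots have degree at least two in $(\alpha,\varepsilon,\varphi)$.

\begin{lemma}\label{smooth}
Near a regular point, $\alpha$, $\varepsilon$, $X$ and $\Pp$ are $C^\infty$ in $(\theta,\rho,\tau)$ on the side of $\G$, up to and including $\tau=0$. Their Taylor series are
\[
\alpha=\sum_{n\ge1}\alpha_n\tau^n,\quad
\varepsilon=\sum_{n\ge1}\varepsilon_n\tau^n,\quad
X=x_*+\sum_{n\ge1}X_n(\theta)\tau^n,\quad
\Pp=\sum_{n\ge0}\Pp_n\tau^n,
\]
with $\alpha_n,\varepsilon_n,\Pp_n\in K^{\rm ev}$, $X_n\in K^{\rm ev}[\theta]$, $\deg X_n\le n$ and $\varepsilon_1\ne0$.
\end{lemma}

\begin{proof}
Let points of $\G$ tend to the regular point $\rho$, and pass to a subsequence along which $[r_0,r_1]$ converges. By weak continuity the limit interval contains $\rho$, and $x(r)$ tends to $0$ for $r<\rho$ and to $1$ for $r>\rho$. On $(r_0,r_1)$ we have $x=\E m_{yy}^2/(2\E m_y^3)$. This ratio converges uniformly to a continuous function whose value at $\rho$ is $x_*\notin\{0,1\}$. Hence the limit interval is a point. Thus $\alpha,\varepsilon\to0$ and $X\to x_*$ uniformly.

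Take the first equation of (\ref{eqs}), the second at $\theta=0$, and the third, as equations for $(r_0,\varepsilon,X)\in\R^2\times C[0,1]$. They are $C^\infty$, with bounded derivatives, for small $\varepsilon\ge0$ and bounded $X$. Indeed, each derivative of a solution of (\ref{burgers}) or (\ref{transport}) in $(y,\varepsilon,X)$ solves an equation of the same type with sources built from earlier derivatives. The maximum principle and Gronwall's inequality bound it without any lower bound on $\varepsilon$. We extend the equations smoothly to $\varepsilon<0$ by Seeley's formula \cite{See}.

At $\varepsilon=0$ the first two equations do not depend on $X$. By (\ref{lin}) their Jacobian in $(r_0,\varepsilon)$ at $X=x_*$ is $2ab(1-x_*)\ne0$. The derivative of the third in $X$ is a nonzero multiple of the identity. The implicit function theorem gives a locally unique smooth solution. It equals $(\rho,0,x_*)$ on the line, and by the first paragraph it is the Parisi solution in $\G$. Smoothness in $\theta$ follows by iterating $\partial_\theta\av p_\theta=\varepsilon(\av{p_0}_\theta+X\av{p_1}_\theta)$ in the third equation.

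At order $\tau^n$, the first two equations determine $(\alpha_n,\varepsilon_n)$ from lower orders through the same Jacobian, and the third then determines $X_n$. Since $m$ is odd in $t$ and $U_\theta$ preserves parity, only even polynomials are averaged. Each $\theta$-integration carries a factor $\varepsilon=O(\tau)$. Induction gives the claims on $\alpha_n,\varepsilon_n,X_n$. The claims on $\Pp$ follow from (\ref{parisi}) and
\[
\Phi(0,h)=\E_{r_0,h}\Big[\ell+\frac{\beta^2-r_1}2+\frac\varepsilon2\int_0^1(m_y+Xm^2)\,d\theta\Big].
\]
Finally, at first order $a\omega_1=T_*\rho$ and $b\alpha_1+c\omega_1=-2T_*$. Since $\Delta_r=-2a-\rho(b+c)$,
\[
(1-x_*)\varepsilon_1=\omega_1-\alpha_1=-\frac{T_*\Delta_r}{ab}=\frac{T_*h_*'\Delta_h}{ab}\ne0 .\qedhere
\]
\end{proof}

From now on these symbols denote formal series, and $D_j$ acts on their coefficients. The lemma gives $X\in K[[\tau,\theta\tau]]$. Since $z=\alpha+\theta\varepsilon$ and $\varepsilon_1\ne0$, this ring equals $K[[\tau,z]]$, with the same notion of order. We write $x$ for $X$ regarded as a series in $(\tau,z)$.

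\medskip
We now reduce a nonlinear equation to a linear one. The use of the linearization of a minimal equation is classical \cite{Hur,Ost}; here we linearize in the high moments. Let $\bz$ stand for $\tau$ or for $(\tau,z)$, and let a subscript $N$ denote the homogeneous part of degree $N$. We say that $S\in K[[\bz]]$ is a \emph{symbol} of $Q\in K^{\rm ev}[[\bz]]$ if, for all large $N$,
\begin{equation}
D_{2N+d}Q=C_N+O(|\bz|^{N+1}),\qquad
C=\gamma\,e^{\alpha_1\tau/2}\sum_{N\ge0}\frac{S_N}{(2N+d')!},
\label{symbol}
\end{equation}
for some even integer $d$, integer $d'\ge0$ and nonzero $\gamma\in K$. We say that a series \emph{satisfies a linear equation} if it is annihilated by a nonzero differential operator in $\bz$ with coefficients in $K[\bz]$. No derivative in $\rho$ occurs in such an operator. We write $(n)_k=n(n-1)\cdots(n-k+1)$.

\begin{lemma}\label{crit}
If the series $\partial_\rho^i\partial_\bz^\lambda Q$ are algebraically dependent over $K(\bz)$, then every symbol of $Q$ satisfies a linear equation.
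\end{lemma}

\begin{proof}
Take a relation $R$ of least degree, with coefficients in $K[\bz]$. Let $R_{i\lambda}\in K[[\bz]]$ be its partial derivatives evaluated on $Q$. By minimality they are not all zero. For large $j$ the derivation $D_j$ kills the coefficients of $R$, so
\[
\sum_{i,\lambda}R_{i\lambda}\,\partial_\bz^\lambda D_j\partial_\rho^iQ=0 .
\]
By (\ref{comm}), $D_j\partial_\rho^i$ equals $2^{-i}D_{j-2i}$ plus operators in $\partial_\rho$ applied after $D_{j'}$, $j-2i<j'\le j$. Odd $j'$ contribute nothing, and even $j'$ contribute at higher order. Hence
\[
D_{2N+d}\,\partial_\rho^iQ=2^{-i}C_{N-i}+O(|\bz|^{N-i+1}).
\]
Let $p_{i\lambda}$ be the lowest homogeneous part of a nonzero $R_{i\lambda}$. Keep the pairs $(i,\lambda)$ for which $\deg p_{i\lambda}-i-|\lambda|$ takes its least value $v$. The terms of degree $N+v$ give
\[
\sum2^{-i}p_{i\lambda}\,\partial_\bz^\lambda C_{N-i}=0\qquad\text{for all large }N .
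\]
So the operator $\sum2^{-i}p_{i\lambda}\partial_\bz^\lambda$ sends $C$ to a polynomial. It is nonzero, because for fixed $\lambda$ the retained $p_{i\lambda}$ have different degrees.

Multiply this operator on the left by a high power of $\partial_\tau$ and conjugate it by $e^{\alpha_1\tau/2}$. We get a nonzero operator $L$ annihilating $\sum S_N/(2N+d')!$. Write $L=\sum_{i\ge0}L_i$, where $L_i$ raises degrees by $v'+i$. Then $\sum_i(2N+d')_{2i}\,L_iS_{N-i}=0$ for every $N$. With $\mathcal N=\bz\cdot\partial_\bz-v'$, the operator $\sum_i(2\mathcal N+d')_{2i}\,L_i$ annihilates $S$. It is nonzero because its summands have different degrees and the ring of operators has no zero divisors.
\end{proof}

\medskip
To compute the symbols we keep only the highest power of $t$ at each order. Say that a series $f$ in $\tau$, with coefficients in $K[\theta][t]$, has \emph{weight} $d$ if its coefficient of $\tau^n$ has degree at most $2n+d$ in $t$. Let $f_n$ be its coefficient of $\tau^nt^{2n+d}$, and put
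\[
f^\sharp=\sum_nf_n\,\tau^ny^{-2n-d}.
\]
Weights add under products, $\partial_y=(1-t^2)\partial_t$ raises the weight by one, and $\sharp$ commutes with both operations. By (\ref{burgers}) and (\ref{transport}), $m$ has weight one and $U_\theta$ preserves weights. The $\sharp$ parts solve the same equations with $\varepsilon$, $X$, $t$ replaced by $\varepsilon_1\tau$, $x_*$, $1/y$. The Cole-Hopf transformation solves these. Put
\[
s=\varepsilon_1\tau,\qquad\sigma=(1-\theta)s,\qquad
u(s,y)=e^{s\partial_y^2/2}y^{x_*}=\sum_{n\ge0}\frac{(x_*)_{2n}}{2^nn!}\,s^ny^{x_*-2n}.
\]
Then
\begin{equation}
m^\sharp=\frac{u_y(\sigma,y)}{x_*\,u(\sigma,y)},\qquad
(U_\theta f)^\sharp=\frac1{u(s,y)}\,e^{(s-\sigma)\partial_y^2/2}\big[u(\sigma,y)f^\sharp\big].
\label{top}
\end{equation}
To lowest order $\sigma=(\alpha_1+\varepsilon_1)\tau-z$. We use this linear change of variables to regard a series in $(s,\sigma)$ as a series in $(\tau,z)$.

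\begin{lemma}\label{symbols}
Let $p=m_{yy}^2-2Xm_y^3$. Evaluated at $y=1$, the following series are symbols:
\[
\begin{array}{c|cccccc}
Q&\Pp&r_0&r_1&X(0)&X(1)&x\\ \hline
S&m^\sharp|_{\theta=0}&(m_y^\sharp)^2|_{\theta=0}&(U_1t'^2)^\sharp&p^\sharp|_{\theta=0}&(U_1p)^\sharp&(U_\theta p)^\sharp
\end{array}
\]
\end{lemma}

\begin{proof}
Let $\Lambda_j$ extract the coordinate along $\ell^{(j)}$ in the basis $1,\ell',\ell'',\dots$ of the polynomials in $t$, and put $\Ss_jf=\Lambda_j(e^{\alpha\partial_y^2/2}f)$. By (\ref{formal}), for large $j$,
\begin{equation}
D_j\av f_\theta=\Ss_j(U_\theta f)+\Lambda\big(D_j[e^{\alpha\partial_y^2/2}U_\theta f]\big).
\label{split}
\end{equation}
The functional $\Lambda_j$ kills polynomials of degree less than $j$. So if $f$ has weight $d\geq1$, the leading term of $\ell^{(j)}$ gives
\begin{equation}
\Ss_{2N+d}f=C_N+O(\tau^{N+1}),\qquad
C=(-1)^{d-1}e^{\alpha_1\tau/2}\sum_n\frac{f_n\tau^n}{(2n+d-1)!}.
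\label{source}
\end{equation}
This has the form (\ref{symbol}) with $S=f^\sharp|_{y=1}$.

For the free energy, the envelope theorem in (\ref{parisi}) gives $\partial_h\Pp=\av m_0$, that is,
\[
h_*'\av m_0=\partial_\rho\Pp+T_*'\,\partial_\tau\Pp .
\]
Apply $D_{2N+1}$. Odd derivations kill $\Pp$, $\alpha$ and $m$. Thus (\ref{comm}) and (\ref{split}) give $D_{2N}\Pp=\Ss_{2N+1}(m|_{\theta=0})$, which is the first entry.

For the other entries let $j=2N+4$ and $D=D_j$. Let $n$ be the largest integer not exceeding $N$ such that $D\alpha$, $D\varepsilon$ and $D\varphi$ are all $O(\tau^n)$. Since $\alpha,\varepsilon,\varphi=O(\tau)$, terms of degree at least two in these quantities contribute $O(\tau^{n+1})$ to the last term of (\ref{split}). Also $\Ss_j(m^2)=O(\tau^{N+1})$. Applying $D$ to (\ref{eqs}) and using (\ref{lin}), we find in turn
\begin{equation}
\begin{aligned}
D\omega&=O(\tau^{n+1}),\\
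b\,D\alpha&=-\Ss_j(m_y^2|_{\theta=0})+O(\tau^{n+1}),\\
c\,D(\alpha+\varepsilon)&=-\Ss_j(U_1t'^2)+O(\tau^{n+1}),\\
2\av{m_y^3}_\theta\,DX&=\Ss_j(U_\theta p)+O(\tau^n).
\end{aligned}
\label{response}
\end{equation}
Here $c\ne0$ by (\ref{abc}), and $\av{m_y^3}_\theta=\Lambda(t'^3)+O(\tau)$. By (\ref{source}) the three sources are $O(\tau^N)$, $O(\tau^N)$ and $O(\tau^{N-1})$. If $n<N$, it follows that $D\alpha$, $D\varepsilon$ and $D\varphi=XD\varepsilon+\varepsilon DX$ are $O(\tau^{n+1})$, contrary to the choice of $n$. Hence $n=N$, and (\ref{response}) gives the entries for $r_0,r_1$ with $d=4$, and for $X(0),X(1)$ with $d=6$.

Finally, $DX$ at fixed $\theta$ and $Dx$ at fixed $z$ differ by $\partial_zx\,(D\alpha+\theta D\varepsilon)=O(\tau^N)$. This does not affect the order $\tau^{N-1}$, so the last entry follows too.
\end{proof}

It remains to show that these explicit series satisfy no linear equation. In one variable the argument is a familiar one for solutions of Riccati equations; compare \cite{HS}.

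\begin{lemma}\label{nolin}
None of the six symbols in Lemma \ref{symbols} satisfies a linear equation.
\end{lemma}

\begin{proof}
By homogeneity $su_{yy}+yu_y=x_*u$. Set $y=1$ and $w(s)=u_y/u$. Then
\begin{equation}
2s\,\frac{du}{ds}=(x_*-w)u,\qquad 2s^2\,\frac{dw}{ds}=sw^2+(1-s)w-x_* .
\label{ric}
\end{equation}
The series $w$ is transcendental over $K(s)$. Otherwise, evaluate a relation at a regular $\rho$ where its coefficients are finite and not all zero. Then $w$ is an algebraic real power series, so it converges, and by (\ref{ric}) so does $u$. But $(x_*)_{2n}/(2^nn!)$ grows factorially when $x_*$ is not an integer.

By (\ref{ric}), $d/ds$ raises by exactly one the degree of any nonconstant polynomial in $w$ over $K(s)$. Its derivatives are therefore linearly independent, and it satisfies no linear equation. The same holds for $u$ times a polynomial of degree $k\ge2$, because the leading term of $d(uw^k)/ds$ is $(k-1)uw^{k+1}/(2s)$.

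At $\theta=0$, the series $x_*m^\sharp$, $x_*m_y^\sharp$, $x_*m_{yy}^\sharp$ are polynomials in $w$ with leading terms $w$, $-w^2$, $2w^3$. So $p^\sharp$ has leading term $6w^6/x_*^2$, and the symbols of $\Pp$, $r_0$, $X(0)$ have degrees $1$, $4$, $6$.

Next, the $y$-derivatives of $u$ at $y=1$ obey $su^{(k+2)}=-u^{(k+1)}+(x_*-k)u^{(k)}$. Hence, for $k\ge1$,
\begin{equation}
u^{(k)}/u=A_k+B_kw,\qquad A_k,B_k\in K[1/s],
\label{AB}
\end{equation}
where $B_k$ has leading term $(-1/s)^{k-1}$. By (\ref{top}) the symbols of $r_1$ and $X(1)$ are
\[
\frac{u^{(4)}}{(x_*)_4\,u}\qquad\text{and}\qquad\frac{(4+2x_*)\,u^{(6)}}{(x_*)_6\,u}.
\]
Both have degree one in $w$. This settles the five symbols in one variable.

For the last symbol write $u(\sigma,y)\,p^\sharp=\sum_n\kappa_n\sigma^ny^{x_*-6-2n}$, and put
\[
\kappa(\sigma)=\sum_n\kappa_n\sigma^n,\qquad
\tilde\kappa(\sigma)=\sum_n\tilde\kappa_n\sigma^n=e^{-\sigma/2}\sum_n\frac{\kappa_n\sigma^n}{(x_*)_{2n+6}} .
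\]
The series $\kappa$ is $u$ times a polynomial of degree six in $w$, so it satisfies no linear equation. Nor does $\tilde\kappa$: the last paragraph of the proof of Lemma \ref{crit} would turn an equation for $\tilde\kappa$ into one for $\kappa$, since $(x_*)_{2n+6}/(x_*)_{2n+6-2i}$ is a nonzero polynomial in $n$.

Now $y^{x_*-k}=\partial_y^ky^{x_*}/(x_*)_k$, so (\ref{top}) and (\ref{AB}) give
\[
S=\sum_n\tilde\kappa_n\sigma^n\,\frac{u^{(2n+6)}(s,1)}{u(s,1)}=A+B\,w(s),\qquad
B=\sum_n\tilde\kappa_nB_{2n+6}\,\sigma^n,
\]
with $A,B\in K(s)[[\sigma]]$. Suppose that $\sum_{i\le k}L_i(s,\sigma,\partial_\sigma)\,\partial_s^iS=0$ with $L_k\ne0$. At each order in $\sigma$ the left side is a polynomial in $w$ over $K(s)$. The coefficients of $w^{k+1}$ give $k!\,(2s)^{-k}L_kB=0$. Substitute $\sigma=s^2\zeta$. By (\ref{AB}), $s^5B=-\tilde\kappa(\zeta)+O(s)$ in $K[[s,\zeta]]$. The lowest order in $s$ of $L_k(s,s^2\zeta,s^{-2}\partial_\zeta)$ is then a nonzero operator annihilating $\tilde\kappa$, a contradiction.
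\end{proof}

\begin{proof}[Proof of the theorem]
By Lemmas \ref{crit}, \ref{symbols} and \ref{nolin}, none of the formal series $\Pp$, $r_0$, $r_1$, $X(0)$, $X(1)$, $x$ satisfies an algebraic differential equation in $(\rho,\bz)$ over $K(\bz)$.

The set $V$ contains an arc of regular points, near which
\[
T=T_*-\tau,\quad H=Th_*,\quad q=T^2(\rho+z),\quad F=-T\Pp,\quad q_0=T^2r_0,\quad q_{EA}=T^2r_1 .
\]
These substitutions act on the derivatives up to any given order by an invertible linear map over $K(\bz)$. They turn a nontrivial algebraic equation for $F$, $q_0$, $q_{EA}$, $x_0$ or $x_1$ into a nontrivial one in $(\rho,\tau)$ with coefficients in $K[\tau]$. Shrink the arc to avoid the poles of these coefficients. By Lemma \ref{smooth} we may expand in $\tau$, and the formal series then satisfies the same equation. This is impossible.

For $q(x,T,H)$, the density $\partial_qx$ is positive. The variables and derivatives of $q(x,T,H)$ are related birationally to those of its inverse $x(q,T,H)$, with powers of the density as denominators. So an equation for $q$ gives one for $x$, which we write in the coordinates $(\rho,\tau,z)$. In terms of $\theta$, the derivatives in these coordinates are
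\[
\partial_\rho-\frac{\alpha_\rho+\theta\varepsilon_\rho}{\varepsilon}\,\partial_\theta,\qquad
\partial_\tau-\frac{\alpha_\tau+\theta\varepsilon_\tau}{\varepsilon}\,\partial_\theta,\qquad
\frac1\varepsilon\,\partial_\theta .
\]
Since $\varepsilon/\tau$ is smooth and nonzero, they commute with expansion in $\tau$ at fixed $\theta$. On $K[[\tau,z]]$ they are the formal derivatives. So the formal series $x$ would satisfy the equation, which is again impossible.
\end{proof}

\begin{proof}[Proof of the corollary]
The value of a scheme is differentially algebraic, by the counting argument of Hilbert and Ostrowski \cite{Hil,Ost}. Implicit differentiation of (\ref{scheme}) expresses each derivative of $v_1$ of order at most $n$ as a fixed rational function of $T$, $H$, $v$ and the derivatives of the $\psi$'s of order at most $n$. The denominator is a power of the Jacobian. The heat equation leaves at most $2n+1$ derivatives for each $\psi$. We thus have $(n+1)(n+2)/2$ rational functions of at most $2+k+l(2n+1)$ indeterminates, and for large $n$ they are algebraically dependent. The first statement now follows from the theorem.

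For the second, take an arc of regular points in $V$. If all Taylor coefficients of $Q-\tilde Q$ in $\tau$ vanished on it, the formal series of $Q$ would satisfy the equation of $\tilde Q$, which we have just excluded. Take the first coefficient that is not identically zero, and a closed subarc on which it has no zero.

For the third, take the Taylor polynomial $\sum_{i<n}Q_i(\rho)\,(T_*(\rho)-T)^i$, where $\rho$ is defined by $Th_*(\rho)=H$. This is the value of a projection scheme near any regular point.
\end{proof}

The counting argument also shows that the RS free energy is differentially algebraic, so this property is lost on crossing the AT line. The theorem excludes in particular any equation valid throughout the spin glass phase, as (\ref{pat}) was meant to be. We have not treated open sets at a positive distance from the line, relations involving several of the six quantities at once, or ordinary differential equations in $T$ at $H=0$.

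\end{document}
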